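# Storage Capacity of the Linear Associator with an Optimal Detector: The Sharp Threshold for Random Sign Prototypes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear associator with $N$ weights stores a pairing of $M$ input prototypes with $M$ output prototypes as a sum of outer products. Mumme bounded the number of storable items by about $N/2$ and left open whether the bound can be attained. We determine the threshold for random sign prototypes, a random pairing, and a computationally unrestricted detector that knows both prototype lists. If both sides of the matrix are at least $(2+\varepsilon)\log_2N$, the threshold is

$$M^*=\frac N2\left(1+\frac{\ln(\pi e^2/8)+o(1)}{\ln N}\right).$$

Below a narrow window about $M^*$, the whole pairing is recovered with probability tending to one. Above the window, the probability of recovering even one prescribed item tends to zero. For $M=O(N)$ we evaluate the stored information to within $o(1)$ bits per weight. When the two sides of the matrix are comparable, we obtain the exact Gaussian limit law of the transition.

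# Chapter 1. Introduction

Mumme [10] studied the outer-product associator as a *permutation memory*, whose task is to remember which output prototype belongs to which input prototype. He estimated the entropy of its $N$ weights as $(N/2)\log_2(\pi eM/2)$ bits. From this he deduced the approximate bound $M/N\le 1/2+1/\log_2M$ for error-free retrieval. He did not show that any detector approaches this bound, or that the retrievable information eventually falls as items are added.

The sharpest recent results concern best-match retrieval. Barnfield, Kim, Nichani, Lee and Lu [1] proved that, for Gaussian prototypes, the best square matrix has threshold $M\sim N/(2\ln N)$. This value was also predicted in [7]. It is smaller than Mumme's bound by a factor $\ln N$.

A second line of work concerns counting queries, since each weight amounts to counting the pairs between a set of inputs and a set of outputs. It is known that $O(M)$ separately chosen queries determine any matching [2, 8]. First-order thresholds are known for pooled data over a fixed alphabet [5, 15]. The associator differs in that its $N$ queries are all the products of two short lists of sets, and so are strongly dependent. To our knowledge, no lower bound matching Mumme's has been proved.

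We take random sign prototypes and a random pairing, with both dimensions at least $(2+\varepsilon)\log_2N$. The detector is optimal and knows the prototypes. Write $n$ for the larger dimension. There are three results.

1. **Number of items.** Let $M^*$ be the largest integer with $M!\le(\pi eM/8)^{N/2}$. Retrieval passes from everything to nothing within $O(n/\ln N)$ items of $M^*$ (Theorem 5). No deliberate choice of sign prototypes improves either of the first two terms of $M^*$ (Proposition 2).
2. **Amount of information.** For $M=O(N)$ the matrix holds $\min\{\log_2M!,\ (N/2)\log_2(\pi eM/8)\}+O(n)$ bits about the pairing (Theorem 4). The information available item by item rises to about $(N/2)\log_2N$ bits and then collapses to about $N/(2\ln2)$ bits (Theorem 6).
3. **Shape of the transition.** When the two dimensions are comparable, the probability of complete recovery follows an explicit normal law on the scale of $\sqrt N/\ln N$ items (Theorem 7).

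## 1.1. Methods

We count the wrong pairings that produce the right matrix, in the manner of Erdős and Rényi [6]. Fourier inversion for sums of outer products was used by de Launey and Levin [4] and by Davis [3] to count partial Hadamard matrices. The asymptotics in [3] need a number of terms cubic in the dimension, whereas a square associator at capacity has only quadratically many. The main work here is to discard degenerate blocks of rows at a controlled cost, and then to prove a weighted normal approximation for the remaining rows.

Two further ideas are borrowed. Niles-Weed and Zadik [11] deduced "nothing" from "all" by concavity of information, for other channels. Comparing an information density with the logarithm of the number of messages is standard in channel coding [14].

# Chapter 2. Definitions and Notation

## 2.1. The Memory and Its Detector

A random vector or matrix is **balanced** if its entries are independent uniform signs. Let $F$ be a balanced $n_I\times M$ matrix and $G$ a balanced $n_O\times M$ matrix. Their columns $F_m,G_m$ are the prototypes. Let $K$ be a uniform permutation of $\{1,\dots,M\}$. These three objects are independent. The memory is $W=W_K$, where

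$$W_\kappa=\sum_{m=1}^M G_{\kappa(m)}F_m^T .$$

Put $N=n_In_O$, $n=\max(n_I,n_O)$ and $d=\min(n_I,n_O)$.

A **detector** is any function of $(W,F,G)$. Let $P_S(M)$ be the largest probability with which a detector outputs $K$, and $P_1(M)$ the largest probability with which it outputs $K(1)$. Information is measured in nats from now on. The **aggregate information** and the **item information** are

$$h(M)=I(K;W\mid F,G),\qquad i(M)=I(K(1);W\mid F,G).$$

Define

$$S(M)=\frac N2\ln\frac{\pi eM}{8},\qquad \Delta(M)=S(M)-\ln M!,$$

and let $M^*$ be the largest integer with $\Delta(M^*)\ge0$. Stirling's formula gives the expansion of $M^*$ in the abstract. For $M$ of order $N$,

$$\Delta(M-1)-\Delta(M)=\ln N+O(1),\qquad\text{and so}\qquad \Delta(M^*)=O(\ln N).\tag{2.1}$$

The decrement in (2.1) increases with $M$.

## 2.2. Inequalities Required

Limits are taken as $N\to\infty$. The positive constants $c,C$ may change from line to line, and $\tilde O$ suppresses a fixed power of $\ln M$. We write $|\cdot|$ for Euclidean length, $\|\cdot\|$ for operator norm, $\mathrm{Id}$ for the identity, and $E[X;\mathcal A]$ for $E[X1_{\mathcal A}]$.

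Let $x\in\mathbb R^M$ be balanced. A subspace of codimension $r$ contains $x$ with probability at most $2^{-r}$ (Odlyzko's bound [12]). If $\|H\|\le1$ and $H$ has rank at most $r$, then averaging $Ee^{u\cdot x}\le e^{|u|^2/2}$ over a Gaussian $u$ gives

$$E\,e^{s|Hx|^2}\le(1-2s)^{-r/2},\qquad 0\le s<1/2.\tag{2.2}$$

For symmetric $H$ we have $\operatorname{Var}(x^THx)=2\sum_{l\ne m}H_{lm}^2$. For any square $H$, the Hanson–Wright inequality [16] states

$$P(|x^THx-\operatorname{tr}H|>\lambda)\le2\exp\left(-c\min\{\lambda^2/\|H\|_F^2,\ \lambda/\|H\|\}\right).\tag{2.3}$$

Apply this to the forms $a^TXUX^Ta'$, with $a,a'$ in a $1/4$-net of the unit sphere. For a balanced $r\times M$ matrix $X$, a fixed $U$ with $\|U\|\le4$, and $0<\delta<1$, we get

$$P\left(\|XUX^T-(\operatorname{tr}U)\mathrm{Id}\|>\delta M\right)\le2\cdot81^re^{-c\delta^2M}.\tag{2.4}$$

By hypercontractivity [13], a polynomial $q$ of degree at most four in independent signs or Gaussians satisfies

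$$P\left(|q-Eq|>\lambda\sqrt{\operatorname{Var}q}\right)\le Ce^{-c\sqrt\lambda}.\tag{2.5}$$

Talagrand's inequality [16] says that a convex 1-Lipschitz function of independent signs exceeds its mean by $\lambda$ with probability at most $2e^{-c\lambda^2}$. We also use the inequalities of Fano and Berry–Esseen, and the Poincaré inequality $\operatorname{Var}q\le E|\nabla q|^2$ for standard Gaussians.

# Chapter 3. Information Theory of Permutation Memory

## 3.1. Removing One Item

**Lemma 1.** The probabilities $P_S(M)$ and $P_1(M)$ are nonincreasing in $M$, and $\ln M!-h(M)$ is nondecreasing. For integers $1\le t<M$,

$$\frac{h(M+t)-h(M)}t-\ln\frac{M+t}M\ \le\ i(M)\ \le\ \frac{h(M)-h(M-t)}t+\ln\frac M{M-t}.\tag{3.1}$$

**Proof.** Reveal $K(M)$ and subtract the corresponding outer product. After relabelling, what remains is a memory with $M-1$ items, independent of what was removed. This proves the monotonicity of $P_S$ and $P_1$.

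Let $e_M=H(K(1)\mid W,F,G)=\ln M-i(M)$. By symmetry this also equals $H(K(M)\mid W,F,G)$. Conditioning on $K(M)$ gives $e_M\ge e_{M-1}$. The chain rule gives

$$\ln M!-h(M)=H(K\mid W,F,G)=\sum_{m\le M}e_m .$$

Thus $i(m)=h(m)-h(m-1)$, and $i(m)-\ln m$ is nonincreasing. Averaging over $M<m\le M+t$ and over $M-t<m\le M$ gives (3.1). ∎

## 3.2. A Bound for Arbitrary Prototypes

Suppose $X$ takes values in one coset of $4\mathbb Z^N$, and $E|X-a|^2\le Nv$ for some fixed $a$. Add independent uniform noise on $[-2,2]^N$. Since the Gaussian maximizes differential entropy at a given second moment,

$$H(X)\le\frac N2\ln\frac{\pi e(v+4/3)}8.\tag{3.2}$$

**Proposition 2.** Fix any sign matrices $F,G$ with $M\ge2$, and let $K$ be uniform. Let $p$ be the optimal probability of recovering $K$. Then

$$H(W)\le S(M)+2N/M,\qquad p^{1+N/2}\le e^{\Delta(M)+2N/M}.$$

In particular, $p\to1$ requires $M\le M^*+o(N/\ln N)$.

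**Proof.** A transposition changes $W$ by a matrix of the form $(G_a-G_b)(F_l-F_m)^T$, whose entries are multiples of 4. So $W$ lies in one coset of $4\mathbb Z^N$.

An entry of $W$ has the form $\sum_m y_{K(m)}x_m$, with variance

$$\frac1{M-1}\sum_m(y_m-\bar y)^2\sum_m(x_m-\bar x)^2\le M+2.$$

The first inequality now follows from (3.2).

The matrix $W$ takes exactly $pM!$ values, each with probability at least $1/M!$. The uniform law on these values therefore has second moment at most $N(M+2)/p$ about $EW$. Applying (3.2) to that law gives the second inequality. The last assertion follows from (2.1). ∎

# Chapter 4. Evaluation of the Capacity

## 4.1. Restrictions on the Parameters

Fix $0<\varepsilon<1$ and $\Lambda\ge1$. Constants may depend on both. Throughout this chapter and the appendices we assume

$$d\ge(2+\varepsilon)\log_2N.\tag{4.1}$$

The constant 2 cannot be lowered. If $d\le(2-\varepsilon)\log_2N$ and $M$ is of order $N$, then a growing number of prototypes coincide, and $P_S\to0$.

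Transposing $W$ and inverting $K$ preserves $h$ and $P_S$. When estimating these quantities we may therefore take $n_I=n$ and $n_O=d$. Let $x_1,\dots,x_n\in\mathbb R^M$ be the rows of $F$.

## 4.2. Collisions

Given $(W,F,G)$, the permutation $K$ is uniform on $\{\kappa:W_\kappa=W\}$. Relabelling the columns of $G$ shows that the size of this set has the law of

$$Z=\#\{\kappa:W_\kappa=W_{\rm id}\}.$$

Hence $P_S=E[1/Z]$ and $h=\ln M!-E\ln Z$. We say that the permutations counted by $Z$ **collide**. Write $Z=1+Z_{\rm near}+Z_{\rm far}$, where $Z_{\rm far}$ counts those that move at least $M/2$ points.

Let $\Pi$ be the orthogonal projection onto the row space of $G$, and put $Q=\sum_j|\Pi x_j|^2$. For $M$ of order $N$, (2.4) shows that $G$ has rank $d$ except with probability $e^{-cM}$. Therefore

$$E(Q-N)^2\le3N.\tag{4.2}$$

The following estimate is proved in Appendix A.

**Proposition 3.** Assume (4.1) and $N/10\le M\le\Lambda N$. There is an event $\mathcal T$ of probability at least $1-M^{-2}$ such that

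$$EZ_{\rm near}\le o(1)+M^{M/2-0.48N},\qquad E\left[e^{(Q-N)/2}Z_{\rm far};\mathcal T\right]\le e^{Cn-\Delta(M)}+e^{-N}.$$

The weight $e^{Q/2}$ is needed for the second term of $M^*$. Without it, the expectation would be dominated by rare memories of unusually small norm.

## 4.3. The Information Stored

**Theorem 4.** Assume (4.1). Uniformly for $1\le M\le\Lambda N$,

$$h(M)=\min\{\ln M!,\ S(M)\}+O(n).$$

If also $M\ge M^*$, the unconditional matrix entropy is $H(W)=S(M)+O(n)$.

Since $n=o(N)$, the entropy estimate in [10] is too large by one bit per weight in the latter range.

**Proof.** The upper bound on $h$ follows from Proposition 2 and $H(K)=\ln M!$.

For the lower bound, first let $M\ge N/10$. We have

$$Z\le e^{|Q-N|/2}\left(1+Z_{\rm near}+e^{(Q-N)/2}Z_{\rm far}\right).$$

The complement of $\mathcal T$ contributes at most $M^{-2}\ln M!\le1$ to $E\ln Z$. By (4.2), Jensen's inequality and Proposition 3,

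$$E\ln Z\le O(\sqrt N)+\ln\left(3+M^{M/2-0.48N}+e^{Cn-\Delta}\right).$$

Since $-\Delta=(M-N/2)\ln M+O(N)$, the middle term inside the logarithm is at most $\max(1,e^{-\Delta})$. Thus $E\ln Z\le\max(0,-\Delta)+O(n)$, as required. Smaller values of $M$ follow from the monotonicity of $\ln M!-h(M)$.

Finally, $H(W)\ge h(M)$. The residue of $W$ modulo 4 is determined by the parities of the numbers of minus signs in the $n+d$ rows of $F$ and $G$. Condition on this residue and use (3.2), Jensen's inequality and $EW_{ij}^2=M$. This gives $H(W)\le S(M)+(n+d)\ln2+O(1)$. ∎

## 4.4. The Number of Items Storable

**Theorem 5 (main theorem).** Assume (4.1), and let $\omega\to\infty$ arbitrarily slowly.

1. If $M\le M^*-\omega n/\ln N$, then $P_S(M)\to1$.
2. If $M\ge M^*+\omega n/\ln N$, then $P_1(M)\to0$.

**Proof.** By Lemma 1 we may assume $\omega\le\sqrt{\ln N}$ and take $M$ at the end of the stated range nearest to $M^*$.

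In the first case, (2.1) gives $\Delta\sim\omega n=o(N)$. Also $M\sim N/2$, so $EZ_{\rm near}\to0$. By (4.2), $Q\ge N-\Delta$ with probability tending to one. Proposition 3 gives

$$P(Z_{\rm far}\ge1,\ \mathcal T,\ Q\ge N-\Delta)\le e^{Cn-\Delta/2}+e^{\Delta/2-N}\to0.$$

Hence $P(Z=1)\to1$.

In the second case put $t=M-M^*$. Theorem 4 and (2.1) give $h(M)-h(M^*)=O(t+n)$. By (3.1),

$$i(M)=O(1+n/t)=o(\ln N).\tag{4.3}$$

Fano's inequality now gives $P_1(M)\le(i(M)+\ln2)/\ln M\to0$. ∎

## 4.5. Overloading the Memory

Mumme defines storage as the number of items times the information per item. His bound leaves room for a success rate of about $1/L$ at a load $L=2M/N>1$. Theorem 5 shows that the success rate tends to zero. The storage collapses as well.

**Theorem 6.** Assume (4.1).

1. If $2\le M\le M^*-\omega n/\ln N$ with $\omega\to\infty$, then $M\,i(M)\sim M\ln M$.
2. If $2M/N\to L\in(1,\infty)$, then $M\,i(M)\sim N/2$.
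3. $\max_{M\le\Lambda N}M\,i(M)\sim(N/2)\ln N$.

**Proof.** The first statement follows from Theorem 5 and Fano's inequality.

For the second, take $t=\lceil\sqrt{nN}\rceil$, so that $n\ll t\ll N$. By Theorem 4, applied with $\Lambda=L$, both bounds in (3.1) equal $N/(2M)+o(1)$.

For the third, the first statement gives the lower bound. For the upper bound, use $i(M)\le\ln M$ up to the value of $M$ in (4.3). From there to $\Lambda N$ we have $i(M)=o(\ln N)$, because $i(M)-\ln M$ is nonincreasing. ∎

## 4.6. The Critical Window

Let $\Phi$ be the standard normal distribution function.

**Theorem 7.** Suppose $n/d$ is bounded. If $M=M^*+(\tau+o(1))\sqrt{N/2}\,/\ln N$ for a fixed real $\tau$, then

$$P_S(M)=\Phi\left(-\tau-\frac{n_I+n_O}{\sqrt{2N}}\right)+o(1).$$

For a square matrix the limit is $\Phi(-\tau-\sqrt2)$. The proof is in Appendix B.

# Chapter 5. Summary

## 5.1. Contributions

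With an optimal detector and random sign prototypes, half an item per weight is attained for every shape of matrix satisfying (4.1). The second-order term is explicit, and it is optimal among all sign prototypes. For comparable dimensions, the probability of complete recovery is determined throughout the transition.

## 5.2. Limitations and Open Questions

Our detector uses both prototype lists and searches over permutations. We do not show that an efficient detector reaches $M^*$. The best-match limit of [1] is unaffected. Recovery is proved for a random pairing, not for all pairings simultaneously. The limit law for very unequal dimensions remains open.

# Appendix A. Counting Collisions

We prove Proposition 3. Its hypotheses give $d\le C\sqrt M$ and $c\sqrt M\le n\le CM/\ln M$. Put $\alpha=\varepsilon/8$ and $\ell=(2+4\alpha)\log_2M$. For large $N$ we have $\ell\le d$.

Fix a permutation $\kappa$ that moves $k$ points. There are at most $M^k$ of these, and all estimates below are uniform in $\kappa$. Let $\mathsf P$ be the matrix with $\mathsf Pe_m=e_{\kappa(m)}$, and put

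$$A=G(\mathsf P-\mathrm{Id})/2.$$

The event that $\kappa$ collides is $\mathcal C=\{Ax_j=0\text{ for all }j\}$.

For a set $R$ of $r$ rows, let $A_R$ and $G_R$ be the corresponding submatrices, and let $T_R=[-\pi/2,\pi/2]^R$. The columns of $A$ are integer vectors with sum zero, so $Ax$ has even entries for every sign vector $x$. For balanced $x$ and $u\in\mathbb R^M$, Fourier inversion therefore gives

$$E_x[e^{u\cdot x};A_Rx=0]=\pi^{-r}\int_{T_R}\prod_m\cosh(u_m+iv_m)\,d\theta,\qquad v=A_R^T\theta.\tag{A.1}$$

We shall use the identity $|\cosh(u_m+iv_m)|^2=\cosh^2u_m-\sin^2v_m$. Put $D_R(\theta)=\sum_m\sin^2v_m$.

## A.1. Permutations That Move Few Points

**Lemma 8.** If $2\le k\le M/\ln^2M$, then $P(\mathcal C)\le2M^{-(1+2\alpha)k}$.

**Proof.** The rank of $\mathsf P-\mathrm{Id}$ is at least $\rho=k/2$. By Odlyzko's bound, a row of $A$ lies in a fixed $r$-dimensional space with probability at most $2^{-(\rho-r)_+}$. If $A$ has rank $r$, then some $r$ rows span the others, and $P(\mathcal C\mid G)\le2^{-nr}$. Therefore

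$$P(\mathcal C)\le\sum_{r=0}^d d^r\,2^{-nr-(d-r)(\rho-r)_+}.$$

Since $d\ge\ell$,

$$(d-r)(\rho-r)_+\ge\ell(1-r/d)(\rho-r)\ge\ell\rho-r(\ell+\ell\rho/d).$$

Also $\log_2d+\ell+\ell\rho/d=o(n)$. The $r$th term of the sum is thus at most $2^{-\ell\rho-r}$, and the lemma follows. ∎

## A.2. Discarding Degenerate Rows

Now let $k\ge M/\ln^2M$. Put $b=\lfloor d/\ell\rfloor$. Partition the rows into $J=\lceil d/b\rceil=O(\ln M)$ **blocks**, each of size at most $b$. From here on, $R$ denotes a union of blocks. Set

$$\beta=2^{-(1-\alpha/2)k/2}.$$

A block $B\subseteq R$ is **defective in $R$** if some $\theta\in T_R$ with $|\theta_B|\ge1/M$ satisfies

$$D_R(\theta)<\eta k\min(1,|\theta_B|^2).$$

The constant $\eta\in(0,1)$ is supplied by the next lemma.

**Lemma 9.** For a sufficiently small constant $\eta$ the following holds. Conditionally on any values of the rows of $G$ in $R\setminus B$, the block $B$ is defective in $R$ with probability at most $\beta/J$.

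**Proof.** Fix $\theta$ and put $s=\min(1,|\theta_B|)$. We first show that, for balanced $g$ and an absolute constant $c_0>0$,

$$\sup_aP\left(\operatorname{dist}(\theta_B\cdot g/2-a,\ \pi\mathbb Z)<c_0s\right)\le1/2.\tag{A.2}$$

We may assume $s>0$. Suppose some coordinate of $\theta_B$ has modulus at least $2c_0s$. Changing the corresponding sign moves $\theta_B\cdot g/2$ by an amount between $2c_0s$ and $\pi/2$. At most one of the two signs then gives the event.

Otherwise, condition on all signs except those in a set on which $\theta_B$ has length between $s/2$ and $s$. The remaining sum has standard deviation in $[s/4,s/2]$. By Berry–Esseen, its distribution function is within $O(c_0)$ of the corresponding normal one. By Chebyshev's inequality, it leaves $(-3/2,3/2)$ with probability at most $1/9$. Inside that interval, the event is covered by two intervals of length $2c_0s$. Its probability is at most $1/9+O(c_0)$, which proves (A.2).

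Next, expose the $B$-parts of the columns of $G$ in order along each cycle of $\kappa$. At least $k/2$ of the numbers $v_m$ are determined, one at a time, by a newly exposed column. By (A.2), the number of $m$ with $|\sin v_m|\ge2c_0s/\pi$ stochastically dominates a binomial variable with $\lceil k/2\rceil$ fair trials. The binomial lower tail shows that, for small $\eta$,

$$P(D_R(\theta)<2\eta ks^2)\le2^{-(1-\alpha/4)k/2}.$$

Take a union bound over a grid of mesh $M^{-5}$ in $T_R$, which has $e^{O(d\ln M)}=e^{o(k)}$ points. Rounding $\theta$ to the grid changes $D_R$ and $ks^2$ by $O(M^{-3})$. This is $o(ks^2)$ when $s\ge1/M$. ∎

Call $R$ **regular** if no block is defective in it. For any $\theta$, some block has $|\theta_B|^2\ge|\theta|^2/J$. Hence a regular $R$ satisfies

$$D_R(\theta)\ge\eta k\min(1,|\theta|^2/J)-1\quad(\theta\in T_R),\qquad A_RA_R^T\succeq(\eta k/J)\,\mathrm{Id}.\tag{A.3}$$

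For the second inequality, apply the definition to a unit vector $\theta$ and use $|A_R^T\theta|^2\ge D_R(\theta)$.

Starting from all the rows, repeatedly delete the first defective block until a regular set $R^*$ remains. This set may be empty. Let $j(R)$ be the number of blocks outside $R$. If $Y_R\ge0$ depends only on $F$ and $G_R$, then

$$E[Y_R;R^*=R]\le\beta^{j(R)}E[Y_R;R\text{ regular}].\tag{A.4}$$

Indeed, there are at most $J^{j(R)}$ orders of deletion. For each order, expose the deleted blocks in reverse and apply Lemma 9 at each step.

We have $\beta^{j(R)}\le\beta^{(d-|R|)/b}$ and $\beta^{d/b}\le\beta^\ell\le M^{-(1+\alpha)k}$. Consequently, for $a_1,a_2>0$,

$$\sum_R\beta^{j(R)}a_1^{|R|}a_2^{d-|R|}\le2^J\left(a_1^d+M^{-(1+\alpha)k}a_2^d\right).\tag{A.5}$$

**Lemma 10.** If $k\ge M/\ln^2M$, then $P(\mathcal C)\le2^J\left(M^{-0.49N}+M^{-(1+\alpha)k}\right)$.

**Proof.** Let $R$ be regular with $r\ge1$ rows. By (A.1) with $u=0$, and by (A.3),

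$$P_x(A_Rx=0)\le\pi^{-r}\int_{T_R}e^{-D_R/2}\,d\theta\le e^{1/2}\left[\left(\frac{2J}{\pi\eta k}\right)^{r/2}+e^{-\eta k/2}\right]\le M^{-0.49r}.$$

Apply (A.4) to the indicator of $A_RF^T=0$, and then apply (A.5). ∎

## A.3. Normal Approximation for One Column

We shall use the following property of $G$, which passes to every $G_R$:

$$(M/2)\,\mathrm{Id}\preceq GG^T\preceq2M\,\mathrm{Id},\qquad\|G^Tz\|_4\le CM^{1/4}|z|\quad\text{for all }z.\tag{A.6}$$

It fails with probability at most $e^{-c\sqrt M}$. The first part follows from (2.4). For the second, fix a unit vector $z$. Then $\|G^Tz\|_4$ is a convex 1-Lipschitz function of $G$ with mean at most $(3M)^{1/4}$. Apply Talagrand's inequality on a $1/2$-net of $5^d$ points, using $d\le C\sqrt M$.

**Lemma 11.** Let $k\ge M/2$. Let $R$ be regular with $r\ge1$ rows, and let $G_R$ satisfy (A.6). Drop the subscript $R$. Let $V$ be an orthogonal projection with $AV=0$ and $\|GV\|\le CM^{1/4}$. Put $\tilde G=G(\mathrm{Id}-V)$ and $\tilde\Sigma=\tilde G\tilde G^T$, and let $\tilde\Pi$ project onto the row space of $\tilde G$. Then

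$$E_x\left[e^{|\tilde\Pi x|^2/2};\ Ax=0,\ |\tilde\Pi x|^2\le Cd\right]\le(1+o(1))\left(\frac2\pi\right)^{r/2}\frac{(\det\tilde\Sigma)^{1/2}}{|\det AG^T|}.\tag{A.7}$$

Moreover $|\det AG^T|\ge\det AA^T$.

**Proof.** *Step 1: the determinants.* Let $\Pi_A$ project onto the row space of $A$, and put $\Gamma=G\Pi_AG^T$. Direct expansion gives $z^TAG^Tz=-|A^Tz|^2$. By Cauchy–Schwarz, $|\Pi_AG^Tz|\ge|A^Tz|$. Hence

$$\Gamma\succeq AA^T\succeq(\eta k/J)\,\mathrm{Id},\qquad\det\Gamma\cdot\det AA^T=(\det AG^T)^2.\tag{A.8}$$

This proves the last assertion of the lemma.

*Step 2: linearizing the weight.* Let $\mathcal B\subset\mathbb R^r$ be the ball about zero of squared radius $d\ln^3M/M$. Note that $\tilde\Sigma\succeq(M/3)\mathrm{Id}$. If $|\tilde\Pi x|^2\le Cd$, the normal law with mean $\tilde\Sigma^{-1}\tilde Gx$ and covariance $\tilde\Sigma^{-1}$ has second moment $O(d/M)$. It therefore gives $\mathcal B$ mass $1-o(1)$. Completing the square,

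$$e^{|\tilde\Pi x|^2/2}\le(1+o(1))\frac{(\det\tilde\Sigma)^{1/2}}{(2\pi)^{r/2}}\int_{\mathcal B}e^{z\cdot\tilde Gx-|\tilde G^Tz|^2/2}\,dz.$$

Put $u=(\mathrm{Id}-\Pi_A)\tilde G^Tz$, $v=A^T\theta$ and $\zeta=u+iv$. When $Ax=0$ we have $z\cdot\tilde Gx=u\cdot x$. Since $AV=0$, we also have $|\tilde G^Tz|^2=|u|^2+z^T\Gamma z$. By (A.1), the left side of (A.7) is at most

$$(1+o(1))\frac{(\det\tilde\Sigma)^{1/2}}{(2\pi)^{r/2}\pi^r}\int_{\mathcal B}\int_{T_R}e^{-z^T\Gamma z/2-|u|^2/2}\prod_m|\cosh\zeta_m|\,d\theta\,dz.\tag{A.9}$$

By (A.8), $\Pi_AG^Tz=A^T\theta'$ for some $\theta'$ with $|\theta'|\le\tilde O(1)|z|$. Also $u=G^Tz-VG^Tz-A^T\theta'$. So (A.6) and the bound on $\|GV\|$ give

$$\|u\|_4\le\tilde O(M^{1/4})|z|,\qquad\|v\|_4\le CM^{1/4}|\theta|.\tag{A.10}$$

*Step 3: the region $\theta\notin\mathcal B$.* For $z\in\mathcal B$, at most $\|u\|_4^4=\tilde O(d^2/M)\le d$ indices have $|u_m|>1$. By (A.3), $D_R(\theta)\ge cd\ln^2M$ in this region. Thus

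$$e^{-|u|^2/2}\prod_m|\cosh\zeta_m|\le\exp\left(-\frac{D_R(\theta)-d}{2\cosh^21}\right)\le M^{-2d}.$$

Hadamard's inequality gives $\det AA^T\le M^r$. By (A.8), this region contributes $o(1)(2\pi)^r/|\det AG^T|$ to the double integral.

*Step 4: the region $\theta\in\mathcal B$.* Put

$$\Xi=\sum_m\left(\ln|\cosh\zeta_m|-\tfrac12\operatorname{Re}\zeta_m^2\right).$$

Regard $z$ and $\theta$ as independent centered Gaussians with covariances $\Gamma^{-1}$ and $(AA^T)^{-1}$. This region contributes exactly

$$\frac{(2\pi)^r}{|\det AG^T|}\,E[e^\Xi;\ z,\theta\in\mathcal B].$$

It remains to bound this expectation by $1+o(1)$.

Each summand of $\Xi$ is at most $C|\zeta_m|^4$ everywhere, and equals $-\operatorname{Re}\zeta_m^4/12+O(|\zeta_m|^6)$ near zero. By (A.10), on $\mathcal B\times\mathcal B$ we have $\sum_m|\zeta_m|^4=\tilde O(1)$, and hence $\Xi\le\tilde O(1)$.

By (A.8) and (A.10), every $u_m$ and $v_m$ has variance $\tilde O(M^{-1/2})$. The covariance matrices of $u$ and $v$ have norm $\tilde O(1)$, by (A.6) and (A.8). Let $q=\operatorname{Re}\sum_m\zeta_m^4$. Independence of $u$ and $v$, and the Poincaré inequality, give

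$$Eq=3\sum_m(\operatorname{Var}u_m-\operatorname{Var}v_m)^2\ge0,\qquad\operatorname{Var}q\le\tilde O(1)\sum_mE|\zeta_m|^6=\tilde O(M^{-1/2}).$$

By (2.5) and the Gaussian tail bound, outside an event of probability $e^{-M^c}$ we have both $q\ge-M^{-1/5}$ and $\max_m|\zeta_m|\le M^{-1/5}$. On $\mathcal B\times\mathcal B$ these two inequalities imply $\Xi\le o(1)$. The exceptional event contributes at most $e^{\tilde O(1)-M^c}=o(1)$. Substituting in (A.9) proves (A.7). ∎

## A.4. Negative Moments of the Determinant

For a balanced row $y$, put $\sigma(y)=\sum_{m:\kappa(m)\ne m}y_my_{\kappa(m)}$. Expanding along the nontrivial cycles of $\kappa$, whose lengths we denote by $l$, gives for every real $s$

$$Ee^{s\sigma}=\prod_{\rm cycles}(\cosh^ls+\sinh^ls)\le(\cosh2s)^{k/2}\le e^{ks^2}.\tag{A.11}$$

**Lemma 12.** If $k\ge M/2$ and $0\le\nu\le2n$, then

$$E\left[\det(2A_RA_R^T/k)^{-\nu};R\text{ regular}\right]\le e^{Cn}.$$

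**Proof.** The determinant of $A_RA_R^T$ is the product of the squared distances of each row from the span of its predecessors. When $R$ is regular, each factor is at least $\eta k/J$.

Consider a row $a=(\mathsf P-\mathrm{Id})^Ty/2$, and let $H$ project onto the span of its predecessors. Its squared distance is $k/2-X$, where $X=\sigma(y)/2+|Ha|^2$. Condition on the predecessors. By (2.2), (A.11) and Cauchy–Schwarz,

$$Ee^{sX}\le e^{ks^2/2+2sd},\qquad0\le s\le1/8.$$

Taking $s=1/8$ gives $P(X>k/4)\le e^{-k/50}$. For $0\le X\le k/4$ we have $(1-2X/k)^{-\nu}\le e^{4\nu X/k}$. Since $n\ln J=o(k)$, it follows that

$$E\max(1-2X/k,\ 2\eta/J)^{-\nu}\le1+Ee^{4\nu X/k}+\left(\frac J{2\eta}\right)^\nu e^{-k/50}\le3e^{Cn^2/M}.$$

Multiply these conditional bounds over at most $d$ rows, and use $dn^2/M=O(n)$. ∎

## A.5. Proof of Proposition 3

Multiply the bounds of Lemmas 8 and 10 by $M^k$ and sum over $2\le k<M/2$. Since $2^J=M^{O(1)}$, this gives the bound on $EZ_{\rm near}$.

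Let $\Pi_R$ project onto the row space of $G_R$, and put $Q_R=\sum_j|\Pi_Rx_j|^2$. Let $\mathcal T$ be the event that (A.6) holds and that

$$|\Pi x_j|^2\le Cd\quad\text{for all }j,\qquad Q-Q_R\le Cn(d-|R|)\quad\text{for all }R.$$

Apply (2.2) with $s=1/4$ to the projections $\Pi$ and $\Pi-\Pi_R$. Union bounds, together with $d\ge2\log_2M$, give $P(\mathcal T^c)\le M^{-2}$ when $C$ is large.

Now let $k\ge M/2$, and put $\gamma_k=(8M/(\pi k^2))^{1/2}$. Let $Y_R$ be $e^{Q_R/2}$ times the indicator of the following conditions: $A_RF^T=0$, the matrix $G_R$ satisfies (A.6), and $|\Pi_Rx_j|^2\le Cd$ for all $j$.

Apply Lemma 11 with $V=0$ to each of the $n$ independent rows of $F$. Then use $\det G_RG_R^T\le M^{|R|}$ and Lemma 12. This gives $E[Y_R;R\text{ regular}]\le e^{Cn}\gamma_k^{n|R|}$. By (A.4),

$$E[e^{Q/2};\ \mathcal T,\ \mathcal C,\ R^*=R]\le e^{Cn}\beta^{j(R)}\gamma_k^{n|R|}e^{Cn(d-|R|)}.\tag{A.12}$$

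Sum over $R$ by (A.5). Let $f=M-k$ be the number of fixed points, so that $(M/k)^N\le e^{20f}$. We obtain

$$E[e^{(Q-N)/2};\ \mathcal T,\ \mathcal C]\le\frac{e^{Cn-\Delta+20f}}{M!}+M^{-(1+\alpha)k}e^{CN}.\tag{A.13}$$

At most $M!/f!$ permutations have $f$ fixed points, and $\sum_fe^{20f}/f!$ is finite. The first terms of (A.13) therefore sum to at most $e^{Cn-\Delta}$. The second terms sum to at most $M^{1-\alpha M/2}e^{CN}\le e^{-N}$. ∎

# Appendix B. The Limit Law

We prove Theorem 7. Here $n$ and $d$ are both of order $\sqrt M$, and $N\sim2M$. By (2.1), $\Delta=-\tau\sqrt{N/2}+o(n)$. Put

$$\mu=\frac{N(n+d)}{4M}=\frac{n+d}2+o(n).$$

The claim is that $P_S=\Phi\big((\Delta-\mu)/\sqrt{N/2}\big)+o(1)$. To prove it we must reduce the errors $O(n)$ of Appendix A to $o(n)$.

## B.1. Predicting the Columns in Succession

Let $V_j$ project onto the span of $x_1,\dots,x_{j-1}$. Put $\Sigma_j=G(\mathrm{Id}-V_j)G^T$, and let $\Pi_j$ project onto the row space of $G(\mathrm{Id}-V_j)$. Define

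$$\tilde Q=\sum_j|\Pi_jx_j|^2,\qquad\Psi=\frac12\sum_j\ln\det\Sigma_j.$$

**Lemma 13.** With probability $1-o(1)$,

$$\|GV_j\|\le CM^{1/4}\quad\text{and}\quad|\Pi_jx_j|^2\le Cd\qquad\text{for all }j,\tag{B.1}$$

$$\Psi=\tfrac N2\ln M-\mu+o(n),\qquad\tilde Q=Q+o(n).\tag{B.2}$$

Moreover $(Q-N)/\sqrt{2N}$ converges in law to a standard normal variable.

**Proof.** Apply (2.4) to the matrix obtained by stacking $F$ and $G$. With probability $1-o(1)$, both $FF^T/M$ and $GG^T/M$ are within $O(M^{-1/4})$ of the identity, and $\|GF^T\|=O(M^{3/4})$. This gives the first part of (B.1). The second part follows from (2.2), conditionally on $G$ and the earlier rows of $F$.

The matrix $X=GG^T/M-\mathrm{Id}$ has zero diagonal, and its entries above the diagonal are pairwise independent. Hence $\operatorname{tr}X^2=d^2/M+o(1)$ in probability. Since $d\|X\|^3=o(1)$,

$$\ln\det GG^T=d\ln M-d^2/(2M)+o(1).$$

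Next, $\|\Pi V_j\Pi\|=O(M^{-1/2})$ by (B.1). Using also $FF^T/M=\mathrm{Id}+o(1)$, we get, uniformly in $j$,

$$\ln\det\Sigma_j-\ln\det GG^T=-(1+o(1))\operatorname{tr}(\Pi V_j)=-\frac{1+o(1)}M\sum_{l<j}|\Pi x_l|^2.$$

By Chebyshev's inequality, the sum over $j$ is $-(1+o(1))dn^2/(2M)$. This proves the estimate for $\Psi$.

Fix $G$ satisfying (A.6), and stop just before the first $j$ at which the bound on $\|GV_j\|$ fails. Until then, the terms $x_j^T(\Pi_j-\Pi)x_j$ are martingale differences, because both projections have rank $d$. Their conditional variances are at most

$$2\|\Pi_j-\Pi\|_F^2=4\operatorname{tr}(\Pi V_j)=O(1).$$

So $\tilde Q-Q=o(n)$ in probability.

Finally, given such a $G$, the variable $Q$ is a sum of $n$ independent terms of mean $d$. Each has variance $2(d-\sum_m\Pi_{mm}^2)\sim2d$, since $\Pi_{mm}\le2d/M$. Each has fourth central moment $O(d^2)$ by (2.5). Lyapunov's central limit theorem applies. ∎

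## B.2. The Determinant to Higher Precision

Call $\kappa$ **generic** if fewer than $M^{2/3}$ points lie on its cycles of length one or two.

**Lemma 14.** If $\kappa$ is generic and has $f$ fixed points, then

$$E\left[|\det(2AG^T/M)|^{-n};\ \text{no block is deleted}\right]\le e^{2\mu+20f+o(n)}.$$

**Proof.** Put $U=\mathrm{Id}-\mathsf P$, so that $2AG^T=-GUG^T$. Let $\mathcal E$ be the event that $GU^aG^T/M$ is within $M^{-1/5}$ of the identity for $a=0,1,2$. Each $U^a$ has trace $M+O(M^{2/3})$, so (2.4) gives $P(\mathcal E^c)\le e^{-cM^{3/5}}$.

Off $\mathcal E$, use $|\det AG^T|\ge\det AA^T$. Its proof in Step 1 of Lemma 11 needs only regularity. By Cauchy–Schwarz and Lemma 12, the contribution of $\mathcal E^c$ is at most $e^{20f+Cn-cM^{3/5}}$.

On $\mathcal E$, write $\det(GUG^T/M)$ as the product of its successive Schur complements. Let $y$ be the $r$th row of $G$, and let $G'$ consist of the earlier rows. The $r$th factor is $1-X/M$, where

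$$X=f+\sigma(y)+y^THy,\qquad H=UG'^T(G'UG'^T)^{-1}G'U.$$

The event $\mathcal E$ implies the same three bounds for $G'$, and it implies $|X/M|\le2M^{-1/5}$. Condition on a $G'$ satisfying those bounds. Then $H$ has rank less than $d$, norm $O(1)$ and trace $(r-1)(1+O(M^{-1/5}))$.

By (A.11) and (2.3), except with probability $e^{-cM^{1/3}}$,

$$|\sigma(y)|\le M^{2/3},\qquad|y^THy-\operatorname{tr}H|\le M^{0.45}.$$

Put $s=n/M$. When these two bounds hold,

$$(1-X/M)^{-n}=e^{s(f+\sigma(y)+r-1)+o(1)}.$$

When they fail but $|X/M|\le2M^{-1/5}$, the same quantity is at most $e^{CM^{3/10}}$. That case therefore contributes $o(1)$.

Since $\kappa$ is generic, the product formula in (A.11) gives

$$Ee^{s\sigma}\le\exp(s^2M/2+s^2M^{2/3}+s^3M)=e^{s^2M/2+o(1)}.$$

The $r$th row thus contributes a conditional factor of at most $e^{s(f+r-1)+s^2M/2+o(1)}$. The product over $r\le d$ is at most

$$\exp\left(\frac{Nf}M+\frac{nd^2+dn^2}{2M}+o(n)\right).$$

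This proves the lemma. ∎

## B.3. Proof of Theorem 7

Fix $\delta>0$.

**Lower bound.** As before, $EZ_{\rm near}\to0$. We divide the remaining collisions into three classes.

The first class consists of the nongeneric permutations. At most $M!/(f!\,g!)$ permutations have $f$ fixed points and $g$ two-cycles, and

$$\sum_{f+2g\ge M^{2/3}}\frac{e^{20f}}{f!\,g!}\le e^{-2M^{2/3}}\sum_{f,g}\frac{e^{22f+4g}}{f!\,g!}=O\left(e^{-2M^{2/3}}\right).$$

Since $\Delta=O(n)$, (A.13) shows that this class contributes at most $e^{-M^{2/3}}$ to $E[e^{(Q-N)/2}Z_{\rm far};\mathcal T]$.

The second class consists of the generic permutations for which a block is deleted. Here $k\sim M$, $nb\le N/\ell$ and $\gamma_k^{-1}\le\sqrt M$. Deleting a block multiplies the right side of (A.12) by at most

$$\beta M^{nb/2}e^{Cnb}\le\exp\left(-\frac{M\ln2}2\left[1-\frac\alpha2-\frac1{1+2\alpha}-o(1)\right]\right)\le e^{-cM}.$$

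This class therefore contributes at most $e^{-cM}$ to the same expectation. By (4.2), $Q\ge N-M^{0.6}$ with probability $1-o(1)$. So with probability $1-o(1)$ there is no collision in either of the first two classes.

Let $Z_0$ count the collisions in the third class, where $\kappa$ is generic and no block is deleted. Let $\mathcal T'$ be the intersection of $\mathcal T$ with (B.1). If $Ax_l=0$ for all $l<j$, then $AV_j=0$. We may therefore apply Lemma 11 with $V=V_j$, successively for $j=n,n-1,\dots,1$. Together with Lemma 14 this gives

$$E\left[e^{\tilde Q/2-\Psi}Z_0;\mathcal T'\right]\le M!\left(\frac8{\pi M^2}\right)^{N/2}e^{2\mu+o(n)}=\exp\left(\frac N2-\frac N2\ln M-\Delta+2\mu+o(n)\right).$$

Suppose that (B.2) holds and that $(Q-N)/2\ge\mu-\Delta+\delta n$. Then $\tilde Q/2-\Psi$ exceeds the last exponent by at least $\delta n-o(n)$. Markov's inequality yields

$$P_S\ge P(Z=1)\ge P\big((Q-N)/2\ge\mu-\Delta+\delta n\big)-o(1).\tag{B.3}$$

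**Upper bound.** Put $\Omega=\tilde Q/2+\Psi+(N/2)\ln(\pi/8)$. By Lemma 13, with probability $1-o(1)$ every $\Sigma_j\succeq(M/3)\mathrm{Id}$, and

$$\Omega=\ln M!+\Delta-\mu+(Q-N)/2+o(n).\tag{B.4}$$

Fix $F$ and $G$, and compute these quantities with $G\mathsf P$ in place of $G$. Let $w_j=G\mathsf Px_j$ be the columns of $w=W_\kappa$. The matrix $G\mathsf PV_j$ is determined by $w_1,\dots,w_{j-1}$. Hence so are

$$m_j=G\mathsf PV_jx_j\qquad\text{and}\qquad\Sigma_j=GG^T-(G\mathsf PV_j)(G\mathsf PV_j)^T.$$

Consequently $\Omega$ depends on $\kappa$ only through $w$. Explicitly,

$$e^{-\Omega(w)}=\prod_j4^d\phi_j(w_j),$$

where $\phi_j$ is the normal density with mean $m_j$ and covariance $\Sigma_j$.

Each $w_j$ lies in a fixed coset of $4\mathbb Z^d$. If $\Sigma_j\succeq(M/3)\mathrm{Id}$, Poisson summation bounds the sum of $4^d\phi_j$ over this coset by

$$\sum_{a\in\mathbb Z^d}e^{-cM|a|^2}=1+O(de^{-cM}).$$

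Summing over $w_n,\dots,w_1$ in turn gives $\sum_we^{-\Omega(w)}\le2$, where $w$ ranges over the attainable matrices with every $\Sigma_j\succeq(M/3)\mathrm{Id}$. At most $2M!\,e^{-\delta n}$ of these matrices can have $\Omega(w)\le\ln M!-\delta n$. A detector is correct for at most one permutation per matrix, so they contribute at most $2e^{-\delta n}$ to its probability of success.

Permuting the columns of $G$ by $K$ does not change the law of $(F,G)$. Thus (B.4) gives

$$P_S\le P\big((Q-N)/2\ge\mu-\Delta-2\delta n\big)+o(1).\tag{B.5}$$

Apply the central limit theorem of Lemma 13 to (B.3) and (B.5), and let $\delta\to0$. Since $\mu/\sqrt{N/2}=(n+d)/\sqrt{2N}+o(1)$, Theorem 7 follows. ∎
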